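# A Note on a Short Proof of the Approximation Guarantee for the Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Catanzaro, Pesenti, and Pisanu gave an instance-dependent approximation guarantee for the *Balanced Minimum Evolution Problem (BMEP)* with positive pairwise distances. Their proof relies on Fiorini and Joret's 2-approximation for metric instances, which in turn relies on a representation of the objective function by random tours. We give a short, self-contained proof that uses neither. A single identity, describing the removal of one leaf of a cherry, compares both the optimal tree and the computed tree with a minimum spanning tree. The algorithm runs in quadratic time, and the metric 2-approximation follows as a special case.

## 1 Introduction

Let $\Gamma=\{1,\ldots,n\}$, with $n\ge3$, and let $\mathbf D=\{d_{ij}\}$ be a *dissimilarity matrix* on $\Gamma$, that is, a nonnegative symmetric matrix with zero diagonal. A tree whose leaves are the items of $\Gamma$, and whose other vertices have degree 3, is an *Unrooted Binary Tree* (UBT) on $\Gamma$. Write $\tau_{ij}$ for the number of edges between the leaves $i$ and $j$. The *Balanced Minimum Evolution Problem* (BMEP) asks for a UBT $T$ on $\Gamma$ of minimum *length*

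$$
L(T)=\sum_{i}\sum_{j\ne i}d_{ij}\,2^{-\tau_{ij}}. \tag{1}
$$

We denote the minimum by $OPT$.

Formula (1) is Pauplin's estimate of the total length of a phylogeny [7]. Fiorini and Joret [3] showed that, for some $c>1$, approximating the BMEP within $c^n$ is $\mathcal{NP}$-hard, whereas a factor of 2 is achievable under the triangle inequality. For matrices with positive off-diagonal entries, the main result of Catanzaro, Pesenti, and Pisanu [1, Proposition 5.1] gives the ratio $\min\{2+\varphi n,\rho\}$ in polynomial time. Here $\varphi$ measures the violation of the triangle inequality, and $\rho$ is the quotient of explicit upper and lower bounds on (1).

In this note we prove that result from first principles, under the same hypothesis and with the slightly better ratio $\min\{2+\varphi(n-2),\rho\}$. The running time is $\mathcal O(n^2)$, against the $\mathcal O(n^3)$ stated in [1]. Section 2 defines the parameters and reviews the existing proof. Section 3 bounds the length of an arbitrary UBT, and Section 4 analyzes the algorithm. The only outside result we use is that Prim's algorithm [8] finds a minimum spanning tree in $\mathcal O(n^2)$ time.

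## 2 Notation, Definitions, and Prior Work

We consider UBTs on every subset $S\subseteq\Gamma$ with $|S|\ge2$, letting the sums in (1) range over $S$. The UBT on $\{i,j\}$ is a single edge and has length $d_{ij}$. We write $M(S)$ for the weight of a *Minimum Spanning Tree* (MST) of the complete graph on $S$ with edge weights $d_{ij}$.

Two leaves with a common neighbor form a *cherry*. A UBT with at least three leaves has a cherry at either end of a longest path. Given a cherry $\{x,y\}$ of $T$, we denote by $T-x$ the UBT obtained by deleting both leaves and giving the label $y$ to their common neighbor.

Every leaf $i$ of a UBT satisfies the classical *Kraft equality*

$$
\sum_{j\ne i}2^{1-\tau_{ij}}=1. \tag{2}
$$

Indeed, a walk from $i$ that never turns back, and tosses a fair coin at each internal vertex, ends at $j$ with probability $2^{1-\tau_{ij}}$.

For $i\in\Gamma$, let $a_1\le\cdots\le a_{n-1}$ be the off-diagonal entries of row $i$ of $\mathbf D$, and set

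$$
L_i^-=\sum_{r=1}^{n-2}\frac{a_r}{2^{r+1}}+\frac{a_{n-1}}{2^{n-1}},
\qquad
L_i^+=\sum_{r=1}^{n-2}\frac{a_{n-r}}{2^{r+1}}+\frac{a_1}{2^{n-1}}.
$$

Let $L^\pm=\sum_{i\in\Gamma}L_i^\pm$ and

$$
\delta=\max_{i,j,k\in\Gamma}\,(d_{ik}-d_{ij}-d_{jk}).
$$

The indices may coincide, so $\delta\ge0$. The instance is *metric* if $\delta=0$. When the off-diagonal entries are positive, we have $L^->0$ and define

$$
\varphi=\frac{\delta}{2L^-},\qquad \rho=\frac{L^+}{L^-},\qquad \Delta=\frac2n\,(L^+-2L^-).
$$

The ratio stated in [1] is $2+\varphi n$ if $\delta<\Delta$, and $\rho$ otherwise. Since $\delta<\Delta$ rearranges to $2+\varphi n<\rho$, this ratio equals

$$
\min\{2+\varphi n,\ \rho\}. \tag{3}
$$

**Remark 2.1.** The displayed formulas for $L_i^\pm$ in [1] have misprinted exponents: an item's label stands in place of its rank, and the minus signs are missing in $L_i^+$. We use the coefficients on which Remark 3.4 and the proof of Proposition 4.1 of [1] are based. Also, [1] defines $\delta$ with an absolute value, although its numerical example uses the one-sided quantity above. Our $\delta$ and $L^+$ are no larger than the printed ones, and (3) is nondecreasing in both. Hence our result also implies the guarantee with the printed $\delta$ and $L^+$.

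The only earlier proof of (3) that we know is the one in [1]. It derives $L^-\le L(T)\le L^+$ from an inductive solution of the so-called nearly rooted instances. It then shifts $\mathbf D$ to a metric matrix and invokes the 2-approximation of [3], whose proof has three ingredients:

1. Semple and Steel's theorem [10] that $2L(T)$ is the mean cost of the tours arising from plane embeddings of $T$;
2. a comparison of these tours with an MST, by doubling edges and shortcutting;
3. an extension of (1) to non-binary trees, with a convex decomposition that leads back to UBTs.

We keep Fiorini and Joret's idea of comparing with an MST. Proposition 3.2 and the metric case of the bound in Proposition 4.1 are due to them, and Proposition 3.3 is due to [1]. Our contribution is the argument. One identity replaces the shift and all three ingredients above, and a halving argument replaces the nearly rooted instances.

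The tools have precedents as well. Formulas for the change of (1) under leaf insertion or cherry reduction are standard in algorithms for the BMEP [2, 4, 5], and Proposition 3.1 is one of them. The halving argument expresses the fact that the caterpillar is the most unbalanced tree in the order of Parker and Ram [6]. Our algorithm is a tree analogue of the nearest addition heuristic for the traveling salesman problem [9].

## 3 Upper and lower bounds on the length of a UBT

We begin with the identity that drives the proof.

**Proposition 3.1.** *Let $\{x,y\}$ be a cherry of a UBT $T$ on $S$. For $k\in S\setminus\{x,y\}$, let $p_k=2^{2-\tau_{xk}}=2^{2-\tau_{yk}}$. Then $\sum_kp_k=1$ and*

$$
2L(T)-2L(T-x)=d_{xy}+\sum_k p_k\,(d_{xk}-d_{yk}). \tag{4}
$$

*Proof.* In $T-x$, the path from $y$ to $k$ has $\tau_{yk}-1$ edges, so (2) gives $\sum_kp_k=1$. The pairs meeting $\{x,y\}$ contribute $d_{xy}+\sum_kp_k(d_{xk}+d_{yk})$ to $2L(T)$, and $\sum_k2p_kd_{yk}$ to $2L(T-x)$. All other pairs contribute equally to both. □

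Exchanging $x$ and $y$ changes the sign of the sum in (4). This gives a first lower bound.

**Proposition 3.2.** *Every UBT $T$ on $S$ satisfies $2L(T)\ge M(S)$.*

*Proof.* We use induction on $|S|$. If $|S|=2$, then $L(T)=M(S)\ge0$. Otherwise, take a cherry and name its leaves $x,y$ so that the sum in (4) is nonnegative. Then

$$
2L(T)\ \ge\ 2L(T-x)+d_{xy}\ \ge\ M(S\setminus\{x\})+d_{xy}\ \ge\ M(S),
$$

because the edge $\{x,y\}$ extends any spanning tree on $S\setminus\{x\}$ to one on $S$. □

The remaining bounds need only the fact that the terms of (2) are powers of two adding up to 1.

**Proposition 3.3.** *Every UBT $T$ on $\Gamma$ satisfies $L^-\le L(T)\le L^+$.*

*Proof.* Fix $i\in\Gamma$. Let $q_1,\ldots,q_{n-1}$ be the weights $2^{1-\tau_{ij}}$ that correspond to the sorted entries $a_1\le\cdots\le a_{n-1}$ of row $i$.

We claim that discarding any $r\le n-2$ weights leaves a total of at least $2^{-r}$. It suffices to discard the $r$ largest, in nonincreasing order. When a weight $q$ is discarded, the initial total 1 and all weights discarded so far are integer multiples of $q$. What remains is thus a positive multiple of $q$, hence at least $q$. So each step keeps at least half of the current total, which proves the claim.

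Summation by parts now gives

$$
\sum_{r=1}^{n-1}q_ra_r
=a_1+\sum_{r=1}^{n-2}(a_{r+1}-a_r)\sum_{s>r}q_s
\ \ge\ a_1+\sum_{r=1}^{n-2}\frac{a_{r+1}-a_r}{2^{r}}=2L_i^-.
$$

The same computation for $-a_{n-1}\le\cdots\le-a_1$ gives $\sum_rq_ra_r\le2L_i^+$. Thus $L_i^-\le\sum_{j\ne i}d_{ij}2^{-\tau_{ij}}\le L_i^+$, and we sum over $i$. □

## 4 On the approximation of positive instances of the BMEP

Prim's algorithm grows an MST by repeatedly joining a new item $x$ to an item $y$ already reached. The following algorithm grows a UBT alongside it, making $\{x,y\}$ a cherry at each step.

---

**Cherry Insertion:** approximation algorithm for the BMEP

**Input:** A dissimilarity matrix $\mathbf D$ on $\Gamma$.
**Output:** A UBT $T_A$ on $\Gamma$.

1. Run Prim's algorithm on $\mathbf D$, and let $e_1,\ldots,e_{n-1}$ be the edges in the order selected.
2. Let $T$ be the single edge $e_1$.
3. **For** $t=2,\ldots,n-1$: write $e_t=\{x,y\}$, where $x$ is the new item, and replace the leaf $y$ of $T$ by an internal vertex carrying the two leaves $x$ and $y$.
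4. **Return** $T_A=T$.

---

Line 1 takes $\mathcal O(n^2)$ time, and each insertion takes constant time.

**Proposition 4.1.** *For every dissimilarity matrix, $L(T_A)\le M(\Gamma)+(n-2)\,\delta/2$.*

*Proof.* The sum in (4) is a weighted average of the numbers $d_{xk}-d_{yk}$, each of which is at most $d_{xy}+\delta$. Hence the insertion for $e_t=\{x,y\}$ increases the length by at most $d_{xy}+\delta/2$. The initial length is the weight of $e_1$, and there is one insertion for each of the other $n-2$ edges of the MST. □

The main result follows.

**Proposition 4.2.** *If $\mathbf D$ has positive off-diagonal entries, then Cherry Insertion returns in $\mathcal O(n^2)$ time a UBT $T_A$ with*

$$
\frac{L(T_A)}{OPT}\ \le\ \min\{2+\varphi\,(n-2),\ \rho\}\ \le\
\begin{cases}
2+\varphi\,n&\text{if }\delta<\Delta,\\
\rho&\text{otherwise.}
\end{cases}
$$

*Proof.* Proposition 3.2, applied to an optimal UBT, and Proposition 4.1 give

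$$
L(T_A)\le 2\,OPT+(n-2)\,\delta/2. \tag{5}
$$

Proposition 3.3 gives $L(T_A)\le L^+$ and $OPT\ge L^->0$. Dividing the two upper bounds on $L(T_A)$ by $OPT$ yields the first inequality. The second holds because $\varphi\ge0$. □

**Remark 4.3.** Inequality (5) does not require positivity, so its case $\delta=0$ is a 2-approximation for all metric instances. Moreover, the coefficients in each of $L_i^-$ and $L_i^+$ add up to $1/2$. Therefore $\rho\le d^+/d^-$ whenever all off-diagonal entries lie in an interval $[d^-,d^+]$ with $d^->0$.

**An example.** Take the $6\times6$ matrix that closes [1]. Starting from item 1, Prim's algorithm selects $\{1,5\}$, $\{5,4\}$, $\{4,2\}$, $\{2,6\}$, $\{6,3\}$, of total weight $7.975$. The tree $T_A$ has the cherries $\{1,5\}$ and $\{3,6\}$, with the leaves 4 and 2 attached in this order along the path from the first to the second. Its length is about $8.343$, the value reported in [1] for Fiorini and Joret's algorithm. We have $\delta=d_{12}-d_{15}-d_{52}=2.716$ and $L^-\approx6.645$, so $2+\varphi n\approx3.226$, again as in [1]. Finally, $L^+\approx13.632$ gives $\rho\approx2.05$, which is smaller than the value $4.08$ reported there.

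## References

[1] D. Catanzaro, R. Pesenti, and F. Pisanu. A note on the approximability of the balanced minimum evolution problem. *Operations Research Letters*, 67:107438, 2026. CORE Reprint 3353.

[2] R. Desper and O. Gascuel. Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle. *Journal of Computational Biology*, 9(5):687–705, 2002.

[3] S. Fiorini and G. Joret. Approximating the balanced minimum evolution problem. *Operations Research Letters*, 40(1):31–35, 2012.

[4] O. Gascuel and M. Steel. Neighbor-joining revealed. *Molecular Biology and Evolution*, 23(11):1997–2000, 2006.

[5] F. Pardi. *Algorithms on Phylogenetic Trees*. PhD thesis, University of Cambridge, UK, 2009.

[6] D. S. Parker and P. Ram. The construction of Huffman codes is a submodular ("convex") optimization problem over a lattice of binary trees. *SIAM Journal on Computing*, 28(5):1875–1905, 1999.

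[7] Y. Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51(1):41–47, 2000.

[8] R. C. Prim. Shortest connection networks and some generalizations. *Bell System Technical Journal*, 36(6):1389–1401, 1957.

[9] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6(3):563–581, 1977.

[10] C. Semple and M. Steel. Cyclic permutations and evolutionary trees. *Advances in Applied Mathematics*, 32(4):669–680, 2004.
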